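# Label-Free Embedding and the Label Complexity of Vertex Classification for Latent Position Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many class labels are needed to classify the vertices of a latent position graph when the link function and the distribution of positions and labels are unknown. The benchmark is an oracle that knows the model and observes all but a vanishing fraction of the graph. Suppose that the edge probabilities are at most $\Delta/n$ and that $m$ labels are observed, where $m\to\infty$ and $m\le\sqrt n$. A single embedding, computed without labels and followed by a linear classifier, matches the oracle uniformly over all models if $\Delta\le(e-\delta)\log m$. No classifier does so if $\Delta\ge(e+\delta)\log m$. For random dot product graphs we find the logarithm of the required number of labels, up to a constant factor, in every dimension. It stops growing with the dimension once it reaches order $\Delta^{2/3}$.

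## 1 Introduction

In statistical pattern recognition one observes $m$ independent copies of a feature vector $X$ with its class label $Y$, and must predict the label of a new feature vector. Stone (1977) proved that in fixed dimension the $k$-nearest-neighbor rule approaches the Bayes error for every distribution. No rule does so uniformly: however large $m$ is, some distribution defeats it (Devroye et al., 1996, Chapter 7).

Sussman, Tang and Priebe (2012) considered features that are seen only through a random dot product graph. They first embed the vertices without using labels and then train a classifier on the embedded points. For a fixed distribution in a known dimension, this is consistent once the number of labels tends to infinity. Their result does not say how many labels are needed, and they note that the argument does not cover growing dimension. Moreover, when degrees are bounded the positions cannot be estimated consistently, and it is not clear that an adequate embedding exists.

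We show that it does exist, for arbitrary link functions. We also show that the degree scale $\Delta$ determines the number of labels needed to match, uniformly over a class of models, an oracle that knows the model.

| Class of models | Logarithm of the number of labels needed |
|---|---|
| All link functions | $(1/e+o(1))\,\Delta$ |
| Dot products in dimension $r\le\Delta^{2/3}$ | $\Theta\big(r\log(2+\Delta r^{-3/2})\big)$ |
| Dot products in any higher dimension, finite or infinite | $\Theta(\Delta^{2/3})$ |

The same table gives the embedding dimension needed for linear classification. No entry involves the number of vertices. In particular, at bounded degree any number of labels tending to infinity is enough, and the excess error has a distribution-free polynomial rate. These results are information-theoretic: the embedding is defined by exhaustive optimization, and we give no efficient algorithm for it.

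The difficulty is that a sparse graph need not identify its model, while the labels are too few to choose among the candidates. What we can estimate is the law of the neighborhood of a new vertex. This law is a mixture of product measures, and its components cannot be recovered. We prove by analytic continuation that a certain ellipsoid of linear combinations of the components can be recovered nonetheless. Whatever the labels are, this ellipsoid nearly contains the oracle's discriminant. The embedding comes from the subspace that best approximates the ellipsoid.

Section 2 reviews earlier work. Section 3 defines the model, the benchmark and the embedding. Section 4 proves that the embedding is sufficient for linear classification, and Section 5 proves the thresholds in the table. Section 6 gives consequences and open questions.

## 2 Related Work

Tang, Sussman and Priebe (2013) extended universally consistent vertex classification from dot products to universal positive definite kernels. Gjorgjevski et al. (2024) obtained rates for node regression with geometric links and Hölder regression functions. Taing and Levin (2026) studied spectral embedding with a misspecified dimension, and Borgs et al. (2021) estimated graphons without smoothness assumptions. The consistency results in these papers concern diverging degrees, and they do not give classification guarantees that are uniform over all links and labelings.

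For block models of bounded degree, Mossel, Neeman and Sly (2016) studied optimal recovery, and Kanade, Mossel and Schramm (2014) studied the effect of a vanishing fraction of labels. In this regime different models can generate nearly the same graph (Mossel et al., 2015; Hirst, 2019). Comparing models by couplings with few edge changes goes back to Bollobás and Riordan (2011).

The closest results on representations come from contrastive learning. Tosh, Krishnamurthy and Hsu (2020a,b) show that unlabeled data yield good linear features, assuming anchor words or redundancy between two views. Chen, Wang and He (2026) treat linear classification of communities from embeddings trained by link prediction, under a separation condition. The quadratic form that describes our ellipsoid is the positive-pair form of HaoChen et al. (2021) and Johnson et al. (2023). In our setting no second view of a vertex is available, so the form has to be recovered from one view.

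We use several known techniques.

- Lemma 4.3(i) is a soft covering lemma (Wyner, 1975; Han and Verdú, 1993; Hayashi, 2006).
- Passing from compression to prediction follows Yang and Barron (1999).
- Removing correlations by random conditioning is due to Montanari (2008) and Raghavendra and Tan (2012).
- The complex-analytic step resembles arguments of Borwein, Erdélyi and Kós (1999) and Moitra and Saks (2013).

The constant $1/e$ is the capacity of the peak-limited Poisson channel (Kabanov, 1978). The exponent $2/3$ also occurs in regret bounds for linear predictors under logarithmic loss (Wu et al., 2022).

## 3 Framework

Let $[t]=\{1,\dots,t\}$. Signed measures on a finite set are treated as vectors, and $\nu g=\sum_u\nu(u)g(u)$. For $\lambda\in[0,1]^t$, let $B_\lambda$ be the law of $t$ independent Bernoulli variables with means $\lambda_j$. We write $\mathrm{KL}$ for relative entropy and $I$ for mutual information. Logarithms are natural.

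### 3.1 Model and benchmark

A *model* consists of a standard Borel space $\mathcal X$, a distribution $F_{X,Y}$ on $\mathcal X\times\{0,1\}$ with first marginal $F$, and a symmetric measurable link $\kappa:\mathcal X^2\to[0,1]$. It is a *dot product model of dimension* $r\le\infty$ if $\mathcal X$ lies in the unit ball of a separable Hilbert space of dimension $r$ and $\kappa(x,x')=\langle x,x'\rangle$.

Let $1\le\Delta\le n$ and $p=\Delta/n$. Draw $(X_i,Y_i)$, $i\le n+1$, independently from $F_{X,Y}$. Given these, join $i$ and $j$ independently with probability $p\kappa(X_i,X_j)$. Let $\mathbf A_t$ be the graph induced on $[t]$, and let $\mathbf X=(X_1,\dots,X_n)$. A classifier observes $\mathbf A_{n+1}$ and $Y_{n-m+1},\dots,Y_n$, and predicts $Y=Y_{n+1}$. Throughout, $2\le m\le\sqrt n$.

Let $L^*(t,k)$ be the least error probability of a rule that knows the model and $p$, and observes the graph induced on $[t]\cup\{n+1\}$ together with $(X_i,Y_i)_{i\le k}$. It is nonincreasing in $t$ and $k$. Put

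$$\varepsilon=(\log n)^{-1/2},\qquad n_0=\lfloor(1-4\varepsilon)n\rfloor,\qquad \ell=\lceil n^{0.9}\rceil,\qquad L_n^*=L^*(n_0,\ell).$$

Thus the oracle loses $o(n)$ vertices, but it receives the labels and true positions of $\ell\gg m$ vertices. Classifiers $h_n$ are *uniformly consistent* over a sequence of classes of models if

$$\limsup_{n\to\infty}\ \sup_{\text{models}}\big(\mathbb P[h_n\ne Y]-L_n^*\big)\le0.$$

**Remark 3.1.** The lost vertices matter only for exceptional graph sizes. An oracle that knows the model and has exactly the classifier's data has error at least $L^*(n,m)$, while $L_n^*\le L^*(n_0,m)$. Fix the model, $p$ and $m$. By monotonicity and telescoping, the average of $L^*(n_0,m)-L^*(n,m)$ over $N\le n\le2N$ is $O((\log N)^{-1/2})$, with an absolute constant.

### 3.2 Capacity

For $\mathbf x\in\mathcal X^n$ and $x\in\mathcal X$, let $\lambda(x)=(p\kappa(x,x_j))_{j\le n}$. Let $0<s\le1$. A model has *$s$-capacity at most $\Lambda$* if there are strictly positive probability vectors $R_{\mathbf x}$ on $\{0,1\}^n$, measurable in $\mathbf x$, such that

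$$\sum_u B_{\lambda(x)}(u)^{1+s}R_{\mathbf x}(u)^{-s}\le e^{s\Lambda}\qquad\text{for all }x,\mathbf x.\tag{1}$$

The function $(b,b')\mapsto b^{1+s}b'^{-s}$ is convex and homogeneous of degree one. Hence (1) is preserved by taking marginals and by averaging both measures.

**Proposition 3.2.** *Let $\Delta\le n^{1/3}$, and let $n$ be large in terms of $s$.*

*(a) Every model has $s$-capacity at most $(1/e+s)\Delta+1$.*

*(b) Every dot product model of dimension $r$ has $1$-capacity at most $C\psi(r,\Delta)$, where $C$ is absolute and*

$$\psi(r,\Delta)=r_*\log\big(2+\Delta r_*^{-3/2}\big),\qquad r_*=\min\{r,\lceil\Delta^{2/3}\rceil\}.$$

*Proof.* (a) Take $R_{\mathbf x}=B_{(p/e,\dots,p/e)}$. The sum in (1) factorizes, and a coordinate with mean $py$ contributes

$$1+p\big(e^sy^{1+s}-(1+s)y+s/e\big)+O(p^2).$$

The bracket is convex in $y\in[0,1]$ and is at most $s/e+s^2$ at both endpoints. The product is therefore at most $\exp\{s(1/e+s)\Delta+O(np^2)\}$.

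(b) The vectors $n^{-1/2}(\langle x,x_j\rangle)_j$ lie in an ellipsoid with at most $r$ nonzero semi-axes $a_1\ge a_2\ge\cdots$, where $\sum a_k^2=n^{-1}\sum\|x_j\|^2\le1$. Put $\gamma=r_*/\Delta\le2$. If $r>r_*$, then $a_{r_*+1}\le r_*^{-1/2}\le\gamma$. By comparing volumes, the section along the first $r_*$ axes has a $\gamma$-net of size at most

$$\prod_{k\le r_*}3(1+a_k/\gamma)\le\big(3+3\Delta r_*^{-3/2}\big)^{r_*}.$$

Rescale this net and clip it to $[0,1]^n$, obtaining a set $\mathcal N$ that can be chosen measurably in $\mathbf x$. For each $y=(\langle x,x_j\rangle)_j$ there is $v\in\mathcal N$ with $\|y-v\|_2\le2\gamma\sqrt n$. Then

$$\sum_u\frac{B_{py}(u)^2}{B_{p(v+\gamma\mathbf 1)}(u)}\le\exp\Big\{\frac{2p}{\gamma}\|y-v-\gamma\mathbf 1\|_2^2\Big\}\le e^{18r_*}.$$

Let $R_{\mathbf x}$ be the average of $B_{p(v+\gamma\mathbf 1)}$ over $v\in\mathcal N$. The sum in (1) is at most $|\mathcal N|e^{18r_*}\le e^{C\psi}$. ∎

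### 3.3 The embedding

We first define a law $Q_n$ on graphs with vertex set $[n]$. Choose $q,J\in[n]$ uniformly. Give each vertex an independent uniform color in $[J]$, and let its block be the pair consisting of its color and its residue modulo $q$. Choose uniformly a symmetric $qJ\times qJ$ matrix with entries in $\{0,n^{-2},2n^{-2},\dots,1\}$, and sample a graph with these block probabilities. Finally, choose $k\in\{0,\dots,\binom n2\}$ uniformly and flip a uniformly random set of $k$ pairs. Write $Q_n(\cdot\mid\mathbf A_t)$ for the conditional law, on $\{0,1\}^t$, of the edges from $t+1$ into $[t]$.

Put $a=1-\varepsilon$ and $p_0=n^{-1/2}$. For a probability measure $\mu$ on $[0,p_0]^t$, define a mixture and an ellipsoid by

$$P_\mu=\int B_\lambda\,d\mu(\lambda),\qquad \mathcal E(\mu)=\Big\{\int f(\lambda)B_{a\lambda}\,d\mu(\lambda):\int f^2d\mu\le1\Big\}.$$

Let $\mathrm w_d(\mu)$ be the minimum, over subspaces $\mathcal L$ of dimension at most $d$, of the largest $\ell^1$ distance from a point of $\mathcal E(\mu)$ to $\mathcal L$.

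The embedding into $\mathbb R^d$ has four steps.

1. Choose $T$ uniformly among the integers in $[(1-2\varepsilon)n,(1-\varepsilon)n]$.
2. Choose $\hat\mu$ on $[0,p_0]^T$ to minimize $\|P_{\hat\mu}-Q_n(\cdot\mid\mathbf A_T)\|_1$.
3. Choose $\nu_1,\dots,\nu_d$ spanning a subspace that attains $\mathrm w_d(\hat\mu)$.
4. For each $i>T$, let $V_i$ contain each element of $[T]$ independently with probability $a$. Let $U_i\in\{0,1\}^T$ indicate the neighbors of $i$ in $V_i$, and set $\zeta_i=(\nu_1(U_i),\dots,\nu_d(U_i))$.

The minima exist by compactness. The embedded vertices include all labeled vertices and the test vertex. The construction uses neither the labels nor any knowledge of $\Delta$ or the model.

## 4 Estimation of a Sufficient Embedding

The following theorem says that, whatever the labels are, some halfspace in the embedding nearly matches the oracle.

**Theorem 4.1.** *Fix $0<\delta<1/2$ and $0<s\le1$. There is $c>0$ such that the following holds for all large $n$ and all $d\ge1$. Suppose that the model has $s$-capacity at most $\Lambda$, where*

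$$\Lambda\le(\tfrac12-\delta)\log n,\qquad\Delta\le n^{\delta s/40}.\tag{2}$$

*Then there is $w\in\mathbb R^d$, determined by the model, $T$, $\mathbf A_T$ and $(X_i,Y_i)_{i\le T}$, such that*

$$\mathbb P\big[\mathbb I\{\langle w,\zeta_{n+1}\rangle>0\}\ne Y\big]\le L_n^*+2(e^\Lambda/d)^{s/4}+e^{-c\sqrt{\log n}}.$$

For the rest of this section we assume (2). The constant $c>0$ may change from line to line. Both $c$ and the required size of $n$ depend only on $\delta$ and $s$.

We first show that a mixture determines its ellipsoid stably. Let $d_H$ denote Hausdorff distance in $\ell^1$.

**Lemma 4.2.** *For all $t$ and all probability measures $\mu,\mu'$ on $[0,p_0]^t$,*

$$d_H\big(\mathcal E(\mu),\mathcal E(\mu')\big)^2\le2\|P_\mu-P_{\mu'}\|_1^{\varepsilon/\pi}+p_0.$$

*Proof.* Put $\eta=\|P_\mu-P_{\mu'}\|_1$. The compact convex set $\mathcal E(\mu)$ has support function

$$h_\mu(g)=\Big(\int(B_{a\lambda}g)^2d\mu\Big)^{1/2}.$$

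The Hausdorff distance is the supremum of $|h_\mu(g)-h_{\mu'}(g)|$ over $\|g\|_\infty\le1$. Fix such a $g$.

For $z\in\mathbb C$, define a complex product measure on pairs $(U,U')\in\{0,1\}^t\times\{0,1\}^t$. Its $j$th factor assigns the masses

$$(1,1):\ az\lambda_j,\qquad(1,0)\text{ and }(0,1):\ a(1-z)\lambda_j,\qquad(0,0):\ 1-a(2-z)\lambda_j.$$

Let $\Phi_\mu(z)$ be the integral of $g(U)g(U')$ against this measure, averaged over $\lambda\sim\mu$. It is a polynomial in $z$.

Suppose that $z\in[1-\varepsilon,1]$, so that $a(2-z)\le1$. The pair can then be generated from one sample of $B_\lambda$ without knowing $\lambda$. Send each zero to $(0,0)$. Send each one independently to $(1,1)$, $(1,0)$, $(0,1)$ or $(0,0)$ with probabilities $az$, $a(1-z)$, $a(1-z)$ and $1-a(2-z)$. Hence

$$|\Phi_\mu(z)-\Phi_{\mu'}(z)|\le\eta\qquad(1-\varepsilon\le z\le1).\tag{3}$$

For general $z$, both marginals of the complex measure equal $B_{a\lambda}$. Discard coordinates with $\lambda_j=0$, and expand $g$ in the orthonormal basis of $L^2(B_{a\lambda})$ formed by products of standardized coordinates. This gives

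$$\Phi_\mu(z)=\int\sum_S\hat g_\lambda(S)^2\prod_{j\in S}\frac{z-a\lambda_j}{1-a\lambda_j}\,d\mu(\lambda),$$

where $\sum_S\hat g_\lambda(S)^2\le1$ and $\hat g_\lambda(\emptyset)=B_{a\lambda}g$. On the disc $|z-p_0|\le1-p_0$, every fraction has modulus at most one, so $|\Phi_\mu|\le1$. At the center every fraction lies in $[0,p_0]$, so

$$0\le\Phi_\mu(p_0)-h_\mu(g)^2\le p_0.\tag{4}$$

The same statements hold for $\mu'$.

We use the two-constants theorem for a slit disc (Ransford, 1995, Sections 4.3 and 4.5). If a polynomial $\phi$ satisfies $|\phi|\le1$ on the unit disc and $|\phi|\le b\le1$ on $[1-\varepsilon,1]$, then $|\phi(0)|\le b^\omega$, where

$$\omega=\frac2\pi\arcsin\frac{\varepsilon}{2-\varepsilon}\ge\frac\varepsilon\pi$$

is the harmonic measure of the slit. By (3), this applies to $\phi(y)=\frac12(\Phi_\mu-\Phi_{\mu'})(p_0+(1-p_0)y)$ with $b=\eta/2$. Together with (4), it gives $|h_\mu(g)^2-h_{\mu'}(g)^2|\le2\eta^{\varepsilon/\pi}+p_0$. Finally, $|h-h'|^2\le|h^2-h'^2|$ for $h,h'\ge0$. ∎

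For random measures, Lemma 4.2 and Jensen's inequality give the implication

$$\mathbb E\|P_\mu-P_{\hat\mu}\|_1\le n^{-c}\quad\Longrightarrow\quad\mathbb E\,d_H\big(\mathcal E(\mu),\mathcal E(\hat\mu)\big)\le e^{-c'\sqrt{\log n}},\tag{5}$$

where $c'>0$ depends only on $c$.

We next draw two consequences of a capacity bound.

**Lemma 4.3.** *Let $P_z$ and $R$ be probability vectors with $\sum_uP_z(u)^{1+s}R(u)^{-s}\le e^{s\Lambda}$ for all $z$. Let $Z,Z_1,\dots,Z_k$ be i.i.d.*

*(i) We have $\mathbb E\big\|k^{-1}\sum_iP_{Z_i}-\mathbb EP_Z\big\|_1\le3(e^\Lambda/k)^{s/4}$.*

*(ii) Some subspace of dimension at most $k$ is within $\ell^1$ distance $2(e^\Lambda/k)^{s/4}$ of every vector $\mathbb E[f(Z)P_Z]$ with $\mathbb Ef(Z)^2\le1$.*

*Proof.* Put $b=e^\Lambda/k$. Both claims are trivial if $b>1$, so assume $b\le1$. Let $\tau=(ke^\Lambda)^{1/2}$ and $P_z'=P_z\mathbb I\{P_z\le\tau R\}$. The Hilbert norm $\|\nu\|_R=(\sum_u\nu(u)^2/R(u))^{1/2}$ dominates $\|\nu\|_1$. By Markov's inequality and the definition of $P'_z$,

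$$\|P_z-P_z'\|_1\le(e^\Lambda/\tau)^s=b^{s/2},\qquad\|P_z'\|_R^2\le\tau.$$

A variance computation now bounds the expectation in (i) by $\sqrt{\tau/k}+2b^{s/2}=b^{1/4}+2b^{s/2}$.

For (ii), the map $f\mapsto\mathbb E[f(Z)P_Z']$ has squared Hilbert–Schmidt norm at most $\tau$ with respect to $\|\cdot\|_R$. Its $(k+1)$st singular value is thus at most $b^{1/4}$. The span of its first $k$ left singular vectors is within $b^{1/4}+b^{s/2}$ of every vector in question. ∎

From now on, put $J=\lceil n^{(1-\delta)/2}\rceil$ and $\beta=3n^{-\delta s/8}$. By (2), the bound in Lemma 4.3(i) with $k=J$ is at most $\beta$.

**Proposition 4.4.** *The law $P_n$ of $\mathbf A_n$ satisfies $\mathrm{KL}(P_n\|Q_n)\le n^{1-c}$.*

*Proof.* For two laws on graphs, let $W$ be the least expected number of differing pairs under a coupling. This is a metric. Take $q=\lceil n^{\delta/4}\rceil$ and delete all edges within residue classes modulo $q$. This moves $P_n$ by at most $n\Delta/q$.

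For each class, draw a separate sample of size $J$ from $F$. One class at a time, replace the distribution $F$ of its positions by the empirical distribution of its sample. We bound the expected distance moved in one such step.

Use the same positions and edges outside the current class in both graphs. Given these and the samples, the adjacency rows of the vertices in the class are i.i.d. in each graph. The current sample is independent of the outside positions. By Lemma 4.3(i), the two row laws therefore have expected $\ell^1$ distance at most $\beta$. Couple corresponding rows maximally, independently for different vertices. The number of ones in a row has second moment at most $4\Delta^2$. By Cauchy–Schwarz, the expected number of discrepancies is at most $4\Delta\sqrt\beta$ per row.

Summing over the classes, we find samples for which the total distance moved is at most $4n\Delta\sqrt\beta$. Rounding the edge probabilities to multiples of $n^{-2}$ adds at most one. We have found a block law $P'$ occurring in the definition of $Q_n$ with

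$$W(P_n,P')\le n\Delta/q+4n\Delta\sqrt\beta+1\le n^{1-c}.$$

Let $\Gamma(G\mid G')$ be the flipping kernel in that definition. If $G$ and $G'$ differ in $k$ pairs, then $\Gamma(G\mid G')\ge n^{-2-2k}$. Let $\Pi$ be an optimal coupling of $G\sim P_n$ and $G'\sim P'$. Data processing gives

$$\mathrm{KL}(P_n\|P'\Gamma)\le\mathbb E_\Pi\log\frac{\Pi(G\mid G')}{\Gamma(G\mid G')}\le2\big(1+W(P_n,P')\big)\log n.$$

Finally, $Q_n\ge n^{-2}(n^2+1)^{-(qJ)^2}P'\Gamma$ and $(qJ)^2\le16n^{1-\delta/2}$. ∎

It follows that $P_{\hat\mu}$ predicts a new neighborhood as well as one could with the model and a moderate amount of side information.

**Lemma 4.5.** *Let $\theta$ satisfy $I(\theta;\mathbf A_n)\le n^{0.95}$, with $(\theta,\mathbf A_n)$ independent of $T$. For each $t$, let $\theta_t$ be a function of $\theta$. Let $P$ be the law of the edges from $T+1$ into $[T]$, conditional on $(T,\mathbf A_T,\theta_T)$. Then $\mathbb E\|P-P_{\hat\mu}\|_1\le n^{-c}$.*

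*Proof.* Let $N_t$ be the vector of edges from $t+1$ into $[t]$. The chain rule gives

$$\sum_{t<n}\mathbb E\,\mathrm{KL}\big(\mathrm{law}(N_t\mid\mathbf A_t,\theta)\,\big\|\,Q_n(\cdot\mid\mathbf A_t)\big)=I(\theta;\mathbf A_n)+\mathrm{KL}(P_n\|Q_n)\le n^{1-c}.$$

By convexity, replacing $\theta$ by $\theta_t$ does not increase the $t$th term. Since $T$ is uniform on at least $\varepsilon n/2$ values, Pinsker's inequality yields $\mathbb E\|P-Q_n(\cdot\mid\mathbf A_T)\|_1\le n^{-c}$.

When $\theta$ is constant, $P$ is a mixture of laws $B_\lambda$ with $\lambda\in[0,p_0]^T$. The choice of $\hat\mu$ thus gives $\mathbb E\|P_{\hat\mu}-Q_n(\cdot\mid\mathbf A_T)\|_1\le n^{-c}$. The general claim follows from the triangle inequality. ∎

We will check the hypothesis of Lemma 4.5 with the following bound. Suppose that, given $(\xi,\xi')$, a vector $N$ consists of $k$ independent Bernoulli variables with means at most $p\le1/2$. Then

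$$I(\xi;N\mid\xi')\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(N\mid\xi,\xi')\,\big\|\,B_{(p,\dots,p)}\big)\le2kp.\tag{6}$$

The capacity bound concerns known positions $\mathbf X$, whereas the predictive law also averages over the uncertainty in $\mathbf X$. The next proposition shows that this does not increase the dimension needed.

**Proposition 4.6.** *We have $\mathbb E\,\mathrm w_d(\hat\mu)\le2(e^\Lambda/d)^{s/4}+e^{-c\sqrt{\log n}}$.*

*Proof.* We construct side information that is used only in the analysis. Draw new positions $\mathbf Z=(Z_1,\dots,Z_J)$ independently from $F$, and put $M=\lceil n^{1/4}\rceil$. Given all positions and the graph, draw independent rows $N^{k,i}\in\{0,1\}^n$ for $k\le J$ and $0\le i\le M$. The row $N^{k,i}$ has independent entries with means $p\kappa(Z_k,X_j)$.

Let $H$ be independent and uniform on $\{0,\dots,M-1\}$. Let $\theta$ consist of $H$, $\mathbf Z$ and the rows with $1\le i\le H$. Let $\theta_t$ be the same data with the rows restricted to $[t]$. By (6),

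$$I(\theta;\mathbf A_n)\le I(\theta;\mathbf X)\le2JM\Delta\le n^{0.95}.$$

Define

$$\mathcal G=\sigma(T,\mathbf A_T,\theta_T),\qquad\lambda^k=(p\kappa(Z_k,X_j))_{j\le T},\qquad\mu=\frac1J\sum_k\mathrm{law}(\lambda^k\mid\mathcal G).$$

*Step 1: comparison with $\hat\mu$.* Write $\lambda(x)=(p\kappa(x,X_j))_{j\le T}$. The position $X_{T+1}$ is independent of $(\mathcal G,X_1,\dots,X_T)$. The law $P$ in Lemma 4.5 and the mixture $P_\mu$ are therefore

$$P=\mathbb E\Big[\int B_{\lambda(x)}\,dF(x)\,\Big|\,\mathcal G\Big],\qquad P_\mu=\mathbb E\Big[\frac1J\sum_kB_{\lambda^k}\,\Big|\,\mathcal G\Big].$$

Jensen's inequality and Lemma 4.3(i) give $\mathbb E\|P-P_\mu\|_1\le\beta$. By Lemma 4.5, the hypothesis of (5) holds. Since $|\mathrm w_d(\mu)-\mathrm w_d(\hat\mu)|\le d_H(\mathcal E(\mu),\mathcal E(\hat\mu))$, it remains to bound $\mathbb E\,\mathrm w_d(\mu)$.

*Step 2: removing the uncertainty in $\mathbf X$.* Put

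$$\bar B_k=\mathbb E[B_{\lambda^k}\mid\mathcal G],\qquad v_k=\big\|\mathbb E[B_{\lambda^k}\otimes B_{\lambda^k}\mid\mathcal G]-\bar B_k\otimes\bar B_k\big\|_1.$$

Fix $T=t$ and restrict all rows to $[t]$. Let $\mathcal G_h$ be generated by $\mathbf A_t$, $\mathbf Z$ and the rows with $1\le i\le h$. The chain rule and (6) give

$$\sum_{h<M}I(N^{k,0};N^{k,h+1}\mid\mathcal G_h)\le I(N^{k,0};\mathcal G_M\mid\mathcal G_0)\le I(N^{k,0};\mathbf X\mid\mathcal G_0)\le2\Delta.$$

When $H=h$, the quantity $v_k$ is the distance between the conditional law of $(N^{k,0},N^{k,h+1})$ and the product of its marginals. Pinsker's inequality gives $\mathbb Ev_k\le2\sqrt{\Delta/M}\le n^{-c}$.

For every $g$ with $\|g\|_\infty\le1$, we have $\mathrm{Var}(B_{\lambda^k}g\mid\mathcal G)\le v_k$. Let $\int f^2d\mu\le1$ and put $f_k=\mathbb E[f(\lambda^k)\mid\mathcal G]$, so that $J^{-1}\sum_k f_k^2\le1$. Testing against $g$ and applying Cauchy–Schwarz gives

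$$\Big\|\int f(\lambda)B_\lambda\,d\mu-\frac1J\sum_kf_k\bar B_k\Big\|_1\le\Big(\frac1J\sum_kv_k\Big)^{1/2}.$$

*Step 3: choosing the subspace.* Let $R$ be the marginal on $[T]$ of $\mathbb E[R_{\mathbf X}\mid\mathcal G]$. By (1) and convexity, $\sum_u\bar B_k(u)^{1+s}R(u)^{-s}\le e^{s\Lambda}$ for every $k$. Apply Lemma 4.3(ii) to the family $(\bar B_k)$ with a uniform index. With Step 2, this gives one subspace of dimension at most $d$ that is within

$$2(e^\Lambda/d)^{s/4}+\Big(\frac1J\sum_kv_k\Big)^{1/2}$$

of all the vectors $\int fB_\lambda\,d\mu$. Deleting each one in a row independently with probability $\varepsilon$ defines a linear $\ell^1$ contraction that takes $B_\lambda$ to $B_{a\lambda}$. The same quantity therefore bounds $\mathrm w_d(\mu)$. Taking expectations completes the proof. ∎

*Proof of Theorem 4.1.* Now let $\theta=(X_i,Y_i)_{i\le2\ell}$. It is independent of the graph on $\{2\ell+1,\dots,n\}$. Applying (6) to the remaining pairs gives $I(\theta;\mathbf A_n)\le4\ell\Delta\le n^{0.95}$.

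Let $\mathcal H=\sigma(T,\mathbf A_T,\theta)$, and let $\mu$ be the conditional law of $\lambda=(p\kappa(X_{n+1},X_j))_{j\le T}$ given $\mathcal H$. Vertices $T+1$ and $n+1$ are exchangeable given $\mathcal H$. Hence Lemma 4.5 shows that (5) applies to this $\mu$.

Write $U=U_{n+1}$ and $V=V_{n+1}$, and consider the discriminant

$$\nu(u)=\mathbb E\big[(2Y-1)\mathbb I\{U=u\}\mid\mathcal H\big].$$

It belongs to $\mathcal E(\mu)$, as we see by taking $f(\lambda)=\mathbb E[2Y-1\mid\lambda,\mathcal H]$. Choose an $\mathcal H$-measurable $w$ such that $\nu'=\sum_kw_k\nu_k$ is nearest to $\nu$. By (5) and Proposition 4.6,

$$\mathbb E\|\nu-\nu'\|_1\le2(e^\Lambda/d)^{s/4}+e^{-c\sqrt{\log n}}.$$

The Bayes rule based on $(\mathcal H,U)$ is $\mathbb I\{\nu(U)>0\}$, and our rule is $\mathbb I\{\nu'(U)>0\}$. The conditional excess error is the sum of $|\nu(u)|$ over the points where they disagree. This sum is at most $\|\nu-\nu'\|_1$.

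It remains to show that the Bayes error based on $(\mathcal H,U)$ is at most $L_n^*+n^{-c}$. Suppose first that $V$ is also observed. Then the graph induced on $V\cup\{n+1\}$ is known. By Chebyshev's inequality, with probability at least $1-n^{-c}$ we have $|V|\ge n_0$ and $|V\cap[2\ell]|\ge\ell$. The set $V$ is independent of the positions, labels and graph. By exchangeability, an error of at most $L_n^*+n^{-c}$ is attainable.

Finally, $V$ can be simulated. Given $(\mathcal H,Y,\lambda,U)$, the events $\{j\notin V\}$ are independent. Their probability is zero if $U_j=1$, and is $\varepsilon/(1-a\lambda_j)$ if $U_j=0$. Replace the latter probability by $\varepsilon$, which changes it by at most $2\varepsilon p$. The resulting set can be generated from $U$ alone. The relative entropy between the two conditional laws is at most $4p^2$ per coordinate. Using the simulated set thus increases the error by at most $p\sqrt{2n}\le n^{-c}$. ∎

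## 5 Consistent Vertex Classification

Let $\hat w$ minimize the number of errors made by $\mathbb I\{\langle w,\zeta_i\rangle>0\}$ on the $m$ labeled vertices. Our classifier is $h_n=\mathbb I\{\langle\hat w,\zeta_{n+1}\rangle>0\}$.

**Theorem 5.1.** *Under the hypotheses of Theorem 4.1, there is an absolute constant $C$ such that*

$$\mathbb P[h_n\ne Y]\le L_n^*+2(e^\Lambda/d)^{s/4}+C\sqrt{d/m}+e^{-c\sqrt{\log n}}.$$

*Proof.* Condition on $T$, $\mathbf A_T$ and $(X_i,Y_i)_{i\le T}$. The pairs $(\zeta_i,Y_i)$, $i>T$, are then i.i.d., and the vector $w$ of Theorem 4.1 is fixed. Empirical risk minimization from $m$ samples over a class of VC dimension at most $d$ has expected error within $C\sqrt{d/m}$ of the best in the class (Devroye and Lugosi, 2001, Chapters 3–4). Apply this to halfspaces through the origin and take expectations. ∎

We can now state the main result. Take $d=\lceil m/\log m\rceil$, so that the rule $h_n$ depends only on $n$ and $m$.

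**Theorem 5.2.** *Let $m$, $\Delta$ and $r$ depend on $n$, with $m\to\infty$ and $m\le\sqrt n$.*

*(a) If $\limsup\Delta/\log m<e$, then $h_n$ is uniformly consistent over all models. If $\liminf\Delta/\log m>e$, then no classifier is.*

*(b) There are absolute constants $0<c_1<C_1$ with the following property. If $\psi(r,\Delta)\le c_1\log m$, then $h_n$ is uniformly consistent over dot product models of dimension $r$. If $\psi(r,\Delta)\ge C_1\log m$, then no classifier is.*

*The negative statements hold even if the classifier knows $F$ and $\kappa$, and $L_n^*$ is replaced by $L^*(n_0,0)$.*

### 5.1 Sufficiency

In case (a), Proposition 3.2 gives fixed $s,\delta>0$ for which the $s$-capacity is at most $\Lambda=(1-2\delta)\log m$ for large $n$. Since $m\le\sqrt n$ and $\Delta=O(\log n)$, condition (2) holds. All three excess terms in Theorem 5.1 tend to zero.

In case (b), we have $\psi\ge\frac12\log\Delta$, as one sees by treating $r_*\ge\Delta^{1/3}$ and $r_*<\Delta^{1/3}$ separately. For small enough $c_1$, it follows that $\Delta\le n^{1/160}$ and that the $1$-capacity is at most $\frac12\log m$. Apply Theorem 5.1 with $s=1$ and $\delta=1/4$. ∎

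### 5.2 Necessity

We construct models in which the graph distinguishes many positions.

**Proposition 5.3.** *Let $\Delta\to\infty$. There are models with $K$ equally likely positions, called targets, of total probability $\alpha$, with the following property. From a graph on $n_0+1$ vertices, a rule that knows $F$ and $\kappa$ can report whether a given vertex is a target, and if so which one, with error probability at most $\alpha/25+o(1)$. One can take either of the following.*

*(a) Any fixed $\alpha\in(0,1/100)$, with $K=\lfloor e^{(1-4\alpha)\Delta/e}\rfloor$.*

*(b) A dot product model of dimension $r$, with $\alpha\ge1/3$ and $\log K\ge c\,\psi(r,\Delta)$ for an absolute $c>0$.*

*Proof.* Put $\Delta_0=n_0p=(1-o(1))\Delta$. Call a function of position *readable* if a permutation-equivariant rule recovers it from the graph at a given vertex with error probability at most $\exp(-\Delta^c)$, for some fixed $c>0$.

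We use two facts. First, given its position, a vertex has a binomial degree. This degree is within $\Delta^{2/3}$ of its mean except with probability $2\exp(-\Delta^{1/3}/3)$. Second, a readable function can be recovered at all neighbors of a vertex $i$ at once. Indeed, by exchangeability and Cauchy–Schwarz, the expected number of neighbors at which the rule errs is

$$\mathbb E\big[\deg(i)\,\mathbb I\{\text{error at }i\}\big]\le2\Delta\exp(-\Delta^c/2).$$

The constructions use three kinds of position. Beacons are recognized by their degrees, anchors by their beacon neighbors, and targets by their anchor neighbors.

*(a)* Let $k=\lceil\Delta^{1/4}\rceil$. The positions are as follows.

- Beacons $b\in[k]$ are equally likely and have total probability $\alpha$.
- Anchors $\sigma\in\{0,1\}^k$ have total probability $1-2\alpha$. Their conditional law $\varpi$ has independent bits, with $\varpi(\sigma_b=1)=\frac12+\frac b{4k}$.
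- Targets $u\in[K]$ are equally likely and have total probability $\alpha$.

Choose sets $S_u\subseteq\{0,1\}^k$ such that

$$|\varpi(S_u)-e^{-1}|\le1/k,\qquad|\varpi(S_u\cap S_{u'})-e^{-2}|\le1/k\quad(u\ne u').$$

To see that they exist, put each $\sigma$ in each set independently with probability $1/e$. The atoms of $\varpi$ are at most $(3/4)^k$. By Hoeffding's inequality, each of the at most $e^\Delta$ conditions fails with probability at most $2\exp\{-2(4/3)^k/k^2\}$, so a union bound applies.

Set $\kappa(b,\sigma)=\sigma_b$ and $\kappa(u,\sigma)=\mathbb I\{\sigma\in S_u\}$. Extend $\kappa$ symmetrically, and let it vanish on all other pairs.

The mean degree of an anchor is at most $0.02\Delta_0$, and that of a target is between $0.35\Delta_0$ and $0.38\Delta_0$. Beacon $b$ has mean degree $(1-2\alpha)(\frac12+\frac b{4k})\Delta_0$. These values exceed $0.49\Delta_0$ and are spaced by order $\Delta^{3/4}$. Thus the kind of a vertex and the identity of a beacon are readable.

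An anchor $\sigma$ has on average $\alpha\Delta_0\sigma_b/k$ neighbors at beacon $b$. Except with probability $k\exp(-\alpha\Delta_0/k)$, its beacon neighbors reveal exactly the bits that equal one. So $\sigma$ is readable.

With probability $1-o(1)$, a target $u$ has at least $(1-3\alpha)\Delta/e$ neighbors. Given their number, their positions are independent with law $\varpi(\cdot\mid S_u)$. Report a target whose set contains all of these positions. The probability that some $u'\ne u$ qualifies is at most

$$K\big(e^{-1}+o(1)\big)^{(1-3\alpha)\Delta/e}+o(1)=o(1).$$

*(b)* Let $r_0$ be a large absolute constant. If $r\le r_0$, then $\psi=O(\log\Delta)$. In this case take $K=\lfloor\Delta^{1/4}\rfloor$ targets $u/K\in[0,1]$, $u\in[K]$, with $\alpha=1$. Their mean degrees are spaced by at least $\Delta_0/(2K)$, so they are readable.

Now let $r>r_0$. Let $D=2^k$ be the largest power of two such that

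$$D\le r/3\qquad\text{and}\qquad\rho:=\frac{\Delta_0}{3\sqrt2\,D^{3/2}}\ge168^4.$$

Then $cr_*\le D\le r_*$, and hence $D\log\rho\ge c\,\psi$. Take orthonormal vectors $e_\sigma$ for $\sigma\in\{0,1\}^k$ and $f_{b,y}$ for $b\in[k]$, $y\in\{0,1\}$. There are $D+2k\le r$ of them.

Let $\mathcal C$ be a maximal subset of $[3/4,1]^D$ whose points are at distance at least $10\sqrt{D/\rho}$ from one another. The balls of that radius around its points cover the cube, and each has volume at most $(42/\sqrt\rho)^D$. Therefore

$$K:=|\mathcal C|\ge(\sqrt\rho/168)^D\ge\rho^{D/4}.$$

Give each of the following kinds probability $1/3$, spread uniformly:

$$\text{beacons }\ \frac{2b-y}{2k}f_{b,y},\qquad\text{anchors }\ \frac{e_\sigma}{\sqrt2}+\frac1{\sqrt{2k}}\sum_bf_{b,\sigma_b},\qquad\text{targets }\ \frac1{\sqrt D}\sum_\sigma u_\sigma e_\sigma\quad(u\in\mathcal C).$$

These vectors have nonnegative coordinates and norm at most one, so they define a dot product model.

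After division by $\Delta_0$, the mean degree is at least $3/16$ for a target, and is $1/12+O(k^{-1/2})$ for an anchor. For a beacon of norm $z$ it is

$$\frac13\Big(\frac z{2\sqrt{2k}}+\frac{z^2}{2k}\Big).$$

The beacon values are $O(k^{-1/2})$ and are spaced by at least $ck^{-3/2}$. Since $r_0$ is large and $k=O(\log\Delta)$, kinds and beacons are readable. An anchor $\sigma$ has on average at least $c\Delta k^{-5/2}$ neighbors at beacon $(b,\sigma_b)$, and it has none at $(b,1-\sigma_b)$. So anchors are readable too.

For a target $u$, the number $M_\sigma$ of neighbors at anchor $\sigma$ is binomial with mean $\rho u_\sigma$. Thus $\hat u=(M_\sigma/\rho)_\sigma$ satisfies $\mathbb E\|\hat u-u\|_2^2\le D/\rho$. By Markov's inequality, $u$ is the unique point of $\mathcal C$ nearest to $\hat u$ with probability at least $24/25$. The counts $M_\sigma$ are recovered from the graph with probability $1-o(1)$. ∎

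*Proof of necessity in Theorem 5.2.* In both cases $\Delta\to\infty$. Choosing $\alpha$ small in (a), or $C_1$ large in (b), Proposition 5.3 gives $K\ge2m$ for large $n$.

For $g\in\{0,1\}^K$, give target $u$ the label $g(u)$, and give every other position the label zero. For every $g$,

$$L_n^*\le L^*(n_0,0)\le\alpha/25+o(1).$$

Now draw $g$ uniformly. The positions and the graph are independent of $g$. With probability at least $\alpha(1-m/K)\ge\alpha/2$, the test vertex is at a target that no labeled vertex occupies. On this event, its label is a fair coin even given all positions, the graph and the observed labels. Every classifier therefore has error at least $\alpha/4$ on average over $g$. For large $n$, some $g$ makes its excess error at least $\alpha/5$. ∎

## 6 Extensions

### 6.1 Embedding Dimension

The thresholds of Theorem 5.2 also govern the dimension. Let $d\to\infty$ with $d\log d\le\sqrt n$, and replace $\log m$ by $\log d$ in the thresholds. Below them, Theorem 4.1 gives a halfspace whose excess error tends to zero uniformly.

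Above them, consider any embedding into $\mathbb R^d$ that applies a possibly randomized map, chosen from $\mathbf A_T$, to each vertex's edges into $[T]$. It cannot satisfy the conclusion of Theorem 4.1 with uniformly vanishing excess error. If it did, the proof of Theorem 5.1 would give uniform consistency with $m=\lfloor d\log d\rfloor$ labels, contradicting Theorem 5.2.

### 6.2 Bounded Degree

Fix $\Delta$, and take $s=1$ and $d=\lceil m^{2/3}\rceil$ in Theorem 5.1. Then, for all large $n$ and every model,

$$\mathbb P[h_n\ne Y]\le L_n^*+C_\Delta m^{-1/6}+e^{-c\sqrt{\log n}}.$$

Thus a number of labels depending only on $\Delta$ and the desired accuracy is enough to compete with an oracle that has the model and $n^{0.9}$ labels. No smoothness, rank or eigengap condition is needed.

### 6.3 Open Questions

The constants in Theorem 5.2(b) do not match, and the exponent $1/6$ has not been optimized. We have not determined whether the oracle can be given the whole graph for every $n$, rather than for most $n$ as in Remark 3.1. We also leave open which of these guarantees can be attained in polynomial time.

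## 7 Conclusion

Embedding a graph without labels and then classifying the embedded vertices remains justified when the latent positions cannot be estimated and the model cannot be identified. One embedding serves every labeling, and it attains the optimal exponent for the number of labels, $\Delta/e$, over all link functions. For random dot product graphs it attains the optimal order of the exponent in every dimension, and that order never exceeds $\Delta^{2/3}$.
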